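# A Convergence Theory for Deep Networks from Arbitrary Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time convergence guarantees for deep networks rely on a good start: the weights are drawn so that the tangent kernel is well conditioned, and training is shown to preserve this property. We prove that weight decay and Gaussian noise make a good start unnecessary. Noisy gradient flow on a residual network of depth $L$ and width $O(nL)$ fits $n$ examples to any accuracy, from an arbitrary initialization, in time polynomial in all parameters including the depth. The activation may be tanh, the sigmoid, or a softplus arbitrarily close to ReLU. The inputs must be linearly independent, which one fixed random layer ensures for any separated data. The width does not depend on the labels, the accuracy, the initialization or the output scale, so the theorem covers the feature-learning ($\mu$P) regime. We also treat fully-connected networks and prove that the discrete algorithm needs polynomially many iterations at every fixed depth.

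## 1 Introduction

The training loss of a deep network is non-convex, yet first-order methods routinely drive it to zero. The main explanation available is overparameterization. Allen-Zhu et al. (2019) and Zou and Gu (2019) proved convergence for ReLU networks whose width is a high power of the sample size $n$ and the depth $L$. Noy et al. (2021) asked for a theory that describes networks of practical size, and gave the width $\tilde\Omega(n^2L)$ for a surrogate whose gates are frozen at initialization.

These analyses, and later ones with smaller widths, show that the tangent kernel is well conditioned at the start and that the weights move too little to spoil it. The width or the output scale must therefore grow with the labels. Such arguments do not reach the maximal update parameterization ($\mu$P) of Yang and Hu (2021), in which the features move by a constant amount at every width. Nor do they apply to a start that is pretrained, very small or degenerate.

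Outside this setting, the loss has saddles without negative curvature (Kawaguchi, 2016), and the weights can become large enough to ruin the usual smoothness estimates. Noise eventually overcomes every obstacle, but the general time bounds are exponential in the number of parameters (Raginsky et al., 2017).

We show that for deep networks of linear width the time is polynomial. Our contributions are the following.

- Noisy gradient flow with weight decay trains residual networks of width $O(nL)$ from an arbitrary initialization, for all labels and output scales. The time is polynomial in the depth and in all other parameters. In $\mu$P, the time to reach small loss does not depend on the width.
- The same width suffices for fully-connected networks with smooth leaky activations. For both architectures and every fixed depth, noisy gradient descent reaches small loss from *every* starting point in polynomially many iterations.
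- The proof does not track the tangent kernel. It shows that the noise keeps a large part of each weight matrix nearly Gaussian, and that this part makes the outputs controllable however large the rest of the matrix is.

Section 2 gives the setup, Section 3 the main theorem and Section 4 its consequences. Section 5 outlines the proof, and Sections 6 and 7 discuss related work and open questions. Complete proofs are in the appendix.

| Work | Network | Width | Initialization | Covers $\mu$P |
|---|---|---|---|---|
| Allen-Zhu et al. (2019) | ReLU | $n^{24}L^{12}$ | Gaussian | no |
| Zou and Gu (2019) | ReLU | $n^8L^{12}$ | Gaussian | no |
| Noy et al. (2021) | frozen gates | $n^2L$ | Gaussian | no |
| Nguyen and Mondelli (2020) | smooth leaky | $n$ | designed | no |
| Bombari et al. (2022) | smooth, fixed $L$ | $\sqrt n$ | designed | no |
| Chen et al. (2025) | smooth | infinite | Gaussian | if training converges |
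| **This work** | smooth monotone | $nL$ | **arbitrary** | **yes** |

*Table 1: Convergence results for deep nonlinear networks, omitting logarithmic and data-dependent factors. The other rows use no injected noise, and the first five give faster rates than ours.*

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure on the weights is $\gamma$. For measures, $\rho\le K\gamma$ means that $d\rho/d\gamma\le K$. The constants $c,c_1,c_2,\dots$ and those in $O(\cdot)$ are absolute.

### 2.1 Problem Setup

The data are $(x_i,y_i)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ for $i\le n$, and $X=[x_1,\dots,x_n]$. The weights $\theta\in\mathbb R^N$ consist of $C\in\mathbb R^{m\times d_x}$, $B\in\mathbb R^{d_y\times m}$ and hidden $m\times m$ matrices. All of them are trained. Fix an output scale $s>0$.

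The **residual network** is defined, for $1\le k\le L$, by
$$u_0=Cx,\quad z_k=\frac{W_ku_{k-1}}{\sqrt m},\quad u_k=u_{k-1}+\frac{V_k\sigma(z_k)}{\sqrt{mL}},\quad f(x)=\frac{s\,Bu_L}{\sqrt m}.$$
The **fully-connected network** is defined, for $2\le k\le L$, by
$$z_1=Cx,\quad z_k=\frac{W_k\sigma(z_{k-1})}{\sqrt m},\quad f(x)=\frac{s\,B\sigma(z_L)}{\sqrt m}.$$
The choice $s=1$ is the NTK parameterization, and $s=m^{-1/2}$ is $\mu$P.

The loss is $\ell(\theta)=\frac12\sum_i\|f(x_i)-y_i\|^2$. We train with the Langevin dynamics
$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,d\mathsf b_t,\qquad U(\theta)=\beta\ell(\theta)+\tfrac12\|\theta\|^2,\tag{1}$$
where $\mathsf b_t$ is a standard Brownian motion. In the time variable $\beta t$, this is gradient flow on $\ell$ with weight decay and temperature both equal to $1/\beta$.

An initial law $\rho_0$ is **$(\Lambda,\ell_0)$-bounded** if $\rho_0\le e^\Lambda\gamma$ and $\ell\le\ell_0$ almost surely under $\rho_0$. Two examples matter.

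- Gaussian initialization, conditioned on an event $\{\ell\le\ell_0\}$ of probability at least $1/2$, has $\Lambda=\log2$.
- Any point $\theta_0$, perturbed uniformly in a cube of side $h\le1$, has $\Lambda=O(\|\theta_0\|^2+N\log(2/h))$. The perturbation may therefore be exponentially small.

## 3 Main Theory

**Assumption 1 (independent inputs).** $\lambda_0:=\lambda_{\min}(X^\top X)>0$.

**Assumption 2 (activation).** The function $\sigma$ is $C^\infty$, with $\sigma'>0$ and $|\sigma''|\le\kappa\sigma'$. For the residual network, $\sigma'\le1$. For the fully-connected network, $\Gamma^{-1/L}\le\sigma'\le\Gamma^{1/L}$ for some $\Gamma\ge1$.

Section 4.3 shows that a fixed input layer reduces Assumption 1 to pairwise separation. For residual networks, Assumption 2 allows tanh, the sigmoid, and the softplus $\kappa^{-1}\log(1+e^{\kappa z})$, which is uniformly within $1/\kappa$ of ReLU. Nothing is assumed about the labels.

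Fix $\varepsilon>0$ and $\delta\in(0,1/2]$. Let $c$ be a sufficiently large absolute constant, and put
$$p=nL+d_y+\log\frac1\delta,\qquad M=\begin{cases}c\sqrt L&\text{(residual)},\\ (2L\Gamma)^c\,e^{cLp/m}&\text{(fully-connected)}.\end{cases}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the width satisfy*
$$m\ge c\left(nL+d_y+\log\tfrac1\delta\right).\tag{2}$$
*Run (1) from any $(\Lambda,\ell_0)$-bounded law, with*
$$\beta\ge\frac c\delta\left[\frac{nd_y}{\varepsilon}+\frac{\kappa M^2\sqrt{mnL}+M\sqrt{(mn+\Lambda)/\lambda_0}}{s\sqrt\varepsilon}+\frac{M^2\ell_0}{\delta s^2\lambda_0\varepsilon}\right].\tag{3}$$
*Set $F=1+\Lambda+\beta\ell_0$ and $T_0=cLF/(m\delta)$. Then:*

*(a) For every $T\ge T_0$, $\ \frac1T\int_0^T\Pr(\ell(\theta_t)>\varepsilon)\,dt\le\delta$.*

*(b) For every $t\ge FT_0$, $\ \Pr(\ell(\theta_t)>\varepsilon)\le\delta$.*

The proof is in Appendix A.5. The width (2) does not involve $\varepsilon$, $s$, $\lambda_0$, $\kappa$, the labels or the initialization. These enter only the temperature and the time, and only polynomially.

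**Remark 1.** For residual networks, every bound is polynomial in $L$. For fully-connected networks this holds when $m\ge Lp$ and $\Gamma$ is polynomial, as for $\sigma(z)=z+L^{-1}\log(1+e^z)$. With a fixed smooth leaky ReLU, width (2) still suffices, but the time acquires a factor exponential in $L$.

**Remark 2.** Without noise there can be no guarantee for all starting points. The point $\theta=0$ is critical for every residual network, and the tangent kernel vanishes there.

## 4 Properties

### 4.1 Noisy Gradient Descent from Every Point

The discrete form of (1) is
$$\theta^{k+1}=\theta^k-\eta\nabla U(\theta^k)+\sqrt{2\eta}\,g^k,\qquad g^k\sim\mathcal N(0,I)\text{ independent}.\tag{4}$$

**Theorem 2.** *Let Assumptions 1 and 2 and the width condition (2) hold, and let $\theta^0$ be any point. Let $Q$ exceed an absolute constant and each of*
$$m,\ d_x,\ M,\ \kappa,\ |\sigma(0)|,\ \sup\sigma',\ s,\ \tfrac1s,\ \|X\|,\ \tfrac1{\lambda_0},\ \max_i\|y_i\|,\ \|\theta^0\|,\ \ell(\theta^0),\ \tfrac1\varepsilon,\ \tfrac1\delta.$$
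*Take $\beta=Q^{c_1}$, $\eta=Q^{-c_2L}$ and $k_*=1+\lceil Q^{c_3}/\eta\rceil$. Then $\ell(\theta^{k_*})\le\varepsilon$ with probability at least $1-3\delta$.*

The proof is in Appendix B.1. The exponent $O(L)$ comes from the step size needed to follow (1).

### 4.2 Feature Learning

Consider the residual network in $\mu$P, with unit inputs, $|\sigma(0)|\le1$ and Gaussian initialization. Then
$$\mathbb E\|u_k\|^2\le(1+2/L)\,\mathbb E\|u_{k-1}\|^2+2m/L,$$
so $\mathbb E\ell\le\frac12\sum_i\|y_i\|^2+O(d_y)$. By Markov's inequality, at an additional failure probability $\delta$, we may take $\ell_0=\mathbb E\ell/\delta$ and $\Lambda=\log2$.

Condition (3) then holds with $\beta=m\beta'$, where $\beta'$ is polynomial in the problem parameters and independent of $m$. The natural time of $\mu$P, in which the drift is $-m\nabla\ell$, is $\beta't$. By Theorem 1(a), the loss reaches $\varepsilon$ within natural time
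$$O\big(\beta'L(1+\beta'\ell_0)/\delta\big).$$
This bound is polynomial in $n$, $L$, $1/\varepsilon$ and the labels. It holds for all widths from (2) to infinity.

### 4.3 Separated Inputs

Allen-Zhu et al. (2019) and Noy et al. (2021) keep the input layer fixed and assume only pairwise separation. One fixed layer also suffices here, in any dimension.

**Proposition 3.** *Let $x_1,\dots,x_n$ be unit vectors with $|x_i^\top x_j|\le1-\Delta$ for $i\ne j$, and put $\lambda=(\Delta/\log(3n))^{3/2}$. Let $\Psi\in\mathbb R^{d\times d_x}$ be standard Gaussian with $d\ge c\frac n\lambda\log\frac{3n}\lambda\log\frac n\delta$. With probability at least $1-\delta$, the vectors $d^{-1/2}\mathrm{ReLU}(\Psi x_i)$ satisfy Assumption 1 with $\lambda_0\ge\lambda/c$.*

This is a standard estimate (compare Nguyen and Mondelli, 2020). A proof is in Appendix B.3.

## 5 Main Theory Proof Sketch

Let $\mu\propto e^{-U}$ be the Gibbs measure. We do not show that (1) mixes. We use only that its Fisher information relative to $\mu$ becomes small. Define
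$$\rho^t=\tfrac12\big(\mathrm{Law}(\theta_t)+\mu\big),\qquad\varphi_t=\frac{d\rho^t}{d\mu},\qquad I_t=\mathbb E_{\rho^t}\|\nabla\log\varphi_t\|^2.$$

**Lemma 1.** *Both $\mathrm{Law}(\theta_t)$ and $\rho^t$ are at most $e^{2F}\gamma$. Moreover, $\int_0^\infty I_t\,dt\le F$ and $I_t\le eF^2/t$.*

Each matrix $W$ other than $C$ is applied to $n$ vectors, one per example. Let $\Pi_W$ be the orthogonal projection onto their span. We call $W\Pi_W$ the *used part* of $W$ and $W(I-\Pi_W)$ its *idle part*. Let $S$ consist of $C$ and all used parts, and let $\gamma_S$ be $\gamma$ conditioned on $S$. The loss does not depend on the idle parts, so small Fisher information makes them nearly Gaussian.

**Lemma 2.** *All activations on the data and all projections $\Pi_W$ are functions of $S$. Under $\gamma_S$ the idle parts are distributed as $\tilde W(I-\Pi_W)$, with independent standard Gaussian matrices $\tilde W$. If $q\ge1$ and $\gamma_S(\mathcal E)\le e^{-2q}$ for every $S$, then*
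$$\rho^t(\mathcal E)\le\frac{I_t}{2q}+e^{-q}.$$

The idle parts do affect the derivatives of the network. For one example, put $u=Cx$ and $z=(z_1,\dots,z_L)\in\mathbb R^{mL}$. Both architectures have the form
$$(z,\,f/s)=\mathcal Uu+\mathcal V\sigma(z).\tag{5}$$
The matrices $\mathcal U$ and $\mathcal V$ depend only on the weights other than $C$. The top $mL\times mL$ block of $\mathcal V$ is strictly block lower triangular. With $D(z)=\operatorname{diag}\sigma'(z)$, the linearization of (5) is
$$\mathcal A(z)(a,w)=\mathcal Ua+\mathcal VD(z)w-(w,0),\qquad(a,w)\in\mathbb R^m\times\mathbb R^{mL}.$$
The equation $\mathcal A(a,w)=(0,e)$ says that moving $u$ along $a$ moves $z$ along $w$ and $f/s$ along $e$. Put
$$\varrho(z)=\min_{\|\omega\|=1}\|\mathcal A(z)^\top\omega\|.$$
We call the weights *controllable* if $\varrho\ge1/M$ at every example.

**Theorem 4.** *Under (2), there is an integer $q\ge2p$ with $m/q=O(L)$ such that $\gamma_S(\text{not controllable})\le e^{-2q}$ for every value of $S$.*

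The used parts can be arbitrarily large in this theorem, because together they act on only $O(nL)$ directions. The next lemma is also free of weight norms, although the Lipschitz constant of the network can be as large as their product.

**Lemma 3.** *Fix all weights except $C$, and regard $f$ and $z$ as functions of $u$. There are locally Lipschitz functions $R(u)\in\mathbb R^{m\times d_y}$ and $\chi(u)\in[0,1]$, with $\chi=1$ where $\varrho\ge1/M$, such that*
$$\frac{\partial f}{\partial u}R=s\chi I,\qquad\|R\|\le2M,\qquad|\operatorname{div}_u(Re)|\le24\kappa M^2\sqrt{mL}\,\|e\|.$$
*The last bound holds almost everywhere, for all $e\in\mathbb R^{d_y}$.*

At controllable weights of high loss, $R$ gives a direction that lowers the loss at a fixed rate and changes volume at a bounded rate. For large $\beta$, a measure of small Fisher information cannot put much mass there.

**Lemma 4.** *For every $t>0$,*
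$$\rho^t(\text{controllable},\ \ell>\varepsilon)\le\frac{nd_y}{\beta\varepsilon}+\frac{24\kappa M^2\sqrt{mnL}+2M\lambda_0^{-1/2}\big(\sqrt{2mn+8F}+\sqrt{I_t}\big)}{\beta s\sqrt\varepsilon}.$$

Since $\sqrt F$ grows only like $\sqrt\beta$, this bound is small for large $\beta$ once $I_t$ is small. Theorem 1 follows.

## 6 Related Work

**Kernel analyses.** Most results in Table 1 build on the tangent kernel (Jacot et al., 2018) and on lazy training (Chizat et al., 2019). Nguyen (2021) treats ReLU networks with one wide layer, whose width is linear, quadratic or cubic depending on the initialization.

**Feature learning.** Mean-field Langevin dynamics converges globally for two-layer networks (Mei et al., 2018; Chizat, 2022; Nitanda et al., 2022), with general time bounds exponential in the inverse temperature. Chen et al. (2022) obtain linear rates when a single hidden layer is trained. For deep $\mu$P networks of infinite width, Chen et al. (2025) show that training can stop only at a global minimum, but they do not prove that it converges.

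**Langevin training of deep networks.** Oberweis and Cayci (2025) work in the lazy regime. The closest work is that of Tsipory et al. (2026), who study regularized Langevin dynamics for smooth feedforward networks. They use a change-of-measure inequality to obtain conditions on width and temperature for convergence to a loss floor. The density bound in Lemma 1 is of this kind (see also Harel et al., 2025). In our setting it cannot transfer Theorem 4 to the trained network, because $F$ may be far larger than $m$. Lemma 2 makes this transfer instead.

**Landscapes.** Nguyen (2019) proved that sublevel sets are connected for pyramidal networks with monotone activations and independent inputs. That result gives no bound on the running time of an algorithm.

**Borrowed techniques.** The use of Fisher information before mixing comes from Balasubramanian et al. (2022) and from the locally stationary distributions of Liu et al. (2024). The split into used and idle parts is Gaussian conditioning, as in Bolthausen (2014). Integrating by parts along a right inverse of a Jacobian is standard in Malliavin calculus. The coordinate splitting in Lemma 5 follows Allen-Zhu et al. (2019). The new ingredients are Theorem 4 and Lemma 3, whose bounds do not depend on the size of the weights.

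## 7 Conclusions and Future Work

With weight decay and noise, width $O(nL)$ makes deep networks trainable from an arbitrary initialization and at every output scale. Several questions remain. Our bounds grow polynomially with $\kappa$, so exact ReLU is not covered. Linearly dependent inputs require a fixed first layer. The dependence on $1/\varepsilon$ is polynomial rather than logarithmic, and the discrete iteration count is polynomial only at fixed depth. Finally, our method does not show that noiseless gradient descent converges in $\mu$P from a Gaussian start.

## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. COLT.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys.
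- Bombari, Amani, Mondelli (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- Chen, Vanden-Eijnden, Bruna (2022). On feature learning in neural networks with global convergence guarantees. ICLR.
- Chen, Yang, Zhao, Gu (2025). Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML.
- Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. TMLR.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Harel, Wolanowsky, Vardi, Srebro, Soudry (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes.
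- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
- Kawaguchi (2016). Deep learning without poor local minima. NeurIPS.
- Liu, Mohanty, Raghavendra, Rajaraman, Wu (2024). Locally stationary distributions. FOCS.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS.
- Nguyen (2019). On connected sublevel sets in deep learning. ICML.
- Nguyen (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML.
- Nguyen, Mondelli (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS.
- Nitanda, Wu, Suzuki (2022). Convex analysis of the mean field Langevin dynamics. AISTATS.
- Noy, Xu, Aflalo, Zelnik-Manor, Jin (2021). A convergence theory towards practical over-parameterized deep neural networks. arXiv:2101.04243.
- Oberweis, Cayci (2025). Convergence of stochastic gradient Langevin dynamics in the lazy training regime. arXiv:2510.21245.
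- Raginsky, Rakhlin, Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics. COLT.
- Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Tsipory, Gaash, Harel, Srebro, Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- Yang, Hu (2021). Feature learning in infinite-width neural networks. ICML.
- Zou, Gu (2019). An improved analysis of training over-parameterized deep neural networks. NeurIPS.

# Appendix

## A Proofs for Section 5

### A.1 Proof of Lemma 1

Since $U$ is smooth and $\mu$ is finite, (1) does not explode. It defines a $\mu$-symmetric Markov semigroup $P_t$ with generator $\mathcal L=\Delta-\nabla U\cdot\nabla$, and $P_t$ maps bounded functions to smooth ones (Bakry et al., 2014, Chapter 3).

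Let $Z=\int e^{-\beta\ell}d\gamma\le1$. Then $Z\ge e^{-\Lambda}\int e^{-\beta\ell}d\rho_0\ge e^{-F}$, so $\mu\le e^F\gamma$. Also
$$\frac{d\rho_0}{d\mu}=Ze^{\beta\ell}\frac{d\rho_0}{d\gamma}\le e^F.$$
The semigroup preserves this bound, which proves the first claim. It also gives $\frac12\le\varphi_t=P_t\varphi_0\le e^F$.

As $\varphi_t$ is bounded above and away from zero,
$$I_t=-\int\mathcal L\varphi_t\,\log\varphi_t\,d\mu=-\frac d{dt}\int\varphi_t\log\varphi_t\,d\mu.$$
The last integral lies in $[0,F]$, so $\int_0^\infty I_t\,dt\le F$.

For the pointwise bound we use Stein (1970, Chapter III, Theorem 1). For $1<\alpha\le2$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^\alpha(\mu)$ on the sector $|\arg t|<\pi(\alpha-1)/\alpha$.

Take $\alpha=1+1/F$. The half-angle is $\pi/(F+1)$, so the sector contains the open disc of radius $t/F$ about $t$. Cauchy's estimate gives $\|\mathcal LP_t\|_{\alpha\to\alpha}\le F/t$. Finally, $\int\varphi_0^\alpha\,d\mu\le e$ and $|\log\varphi_t|\le F$. Hence $I_t\le F\|\mathcal L\varphi_t\|_{L^\alpha}\le eF^2/t$. ∎

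### A.2 Proof of Lemma 2

Order the matrices as the network applies them. A matrix and its used part agree on the inputs that come from the data. By induction, the inputs of each $W$, and hence $\Pi_W$, are determined by $C$ and the earlier used parts. In particular, $\ell$ is a function of $S$.

We can sample $\gamma$ by drawing $C$ and then setting, in order,
$$W=W'\Pi_W+\tilde W(I-\Pi_W),$$
where all $W'$ and $\tilde W$ are independent standard Gaussian matrices. Indeed, given the earlier matrices, $W$ is then standard Gaussian. In this construction $S$ depends only on $C$ and the matrices $W'$. This identifies $\gamma_S$ as the standard Gaussian measure on an affine subspace, in the form claimed.

Since $\ell$ is a function of $S$, the conditional law of $\mu$ is also $\gamma_S$. The conditional law of $\rho^t$ is therefore $\rho_S\propto\varphi_t\gamma_S$. The variational formula for relative entropy and the Gaussian log-Sobolev inequality give
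$$q\,\rho_S(\mathcal E)\le\mathrm{KL}(\rho_S\|\gamma_S)+\log\big(1+e^q\gamma_S(\mathcal E)\big)\le\tfrac12\mathbb E_{\rho_S}\|\nabla\log\varphi_t\|^2+e^{-q}.$$
Average over $S$ and divide by $q$. ∎

### A.3 Proof of Lemma 3

First treat $z$ as a free variable in the open set $\{\varrho>0\}$. For fixed $e$, put
$$\omega=(\mathcal A\mathcal A^\top)^{-1}(0,e),\qquad v=(a,w)=\mathcal A^\top\omega=\mathcal A^+(0,e),$$
where $\mathcal A^+$ is the pseudo-inverse. Where $\varrho\ge1/(2M)$,
$$\|\mathcal A^+\|\le2M,\qquad\|v\|\le2M\|e\|,\qquad\|\omega\|\le4M^2\|e\|.\tag{6}$$
Choose a $C^1$ function $\chi_0$ that vanishes below $1/(2M)$, equals $1$ above $1/M$, and has $0\le\chi_0'\le3M$. Define
$$\chi(u)=\chi_0(\varrho(z(u))),\qquad R(u)e=\chi(u)\,a(z(u)),$$
with $R=0$ where $\chi=0$. These functions are locally Lipschitz. The first two claims follow from $\mathcal Av=(0,e)$ and (6). It remains to bound the divergence.

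*Step 1: passing from $u$ to $z$.* Let $\mathcal U_1$ and $\mathcal V_1$ be the top $mL$ rows of $\mathcal U$ and $\mathcal V$, and put $J(z)=(I-\mathcal V_1D(z))^{-1}\mathcal U_1$. By (5), $\partial z/\partial u=J(z(u))$. The top rows of $\mathcal Av=(0,e)$ give $w(z)=J(z)a(z)$ for every $z$. By strict triangularity, row $j$ of $J$ does not depend on the $j$-th coordinate of $z$. Writing $\partial_j$ for the derivative in that coordinate, we obtain
$$\operatorname{div}_ua=\operatorname{tr}\Big(\frac{\partial a}{\partial z}J\Big)=\operatorname{tr}\Big(J\frac{\partial a}{\partial z}\Big)=\sum_{j=1}^{mL}\partial_jw_j.\tag{7}$$

*Step 2: eliminating the weights.* Let $\mathcal I(a,w)=(w,0)$, and let $E_j$ be the projection of $\mathbb R^m\times\mathbb R^{mL}$ onto the coordinate $w_j$. Let $\kappa_j\in[-\kappa,\kappa]$ be the value of $\sigma''/\sigma'$ at the $j$-th coordinate of $z$. Then
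$$\partial_j\mathcal A=\kappa_j(\mathcal A+\mathcal I)E_j.\tag{8}$$
Let $\mathcal P=\mathcal A^+\mathcal A$, an orthogonal projection. Differentiating $\mathcal A^+=\mathcal A^\top(\mathcal A\mathcal A^\top)^{-1}$ and using (8),
$$\begin{aligned}\partial_jv&=-\mathcal A^+(\partial_j\mathcal A)v+(I-\mathcal P)(\partial_j\mathcal A)^\top\omega\\&=-\kappa_j(\mathcal P+\mathcal A^+\mathcal I)E_jv+\kappa_j(I-\mathcal P)E_j(v+\mathcal I^\top\omega).\end{aligned}$$
Hence $|\partial_jw_j|\le\kappa\big((2+2M)|w_j|+|\omega_j|\big)$. By (6), (7), Cauchy–Schwarz and $M\ge1$,
$$|\operatorname{div}_ua|\le12\kappa M^2\sqrt{mL}\,\|e\|.$$

*Step 3: the cutoff.* Consider a point where $\varrho(z(u))$ is differentiable and lies in $[1/(2M),1/M]$. Let the unit vector $\omega'$ attain the minimum that defines $\varrho$. The smooth function $\|\mathcal A^\top\omega'\|$ touches $\varrho$ from above, so the two have the same derivative. Moving $u$ along $a$ moves $z$ along $w$. By (8), the derivative of $\varrho$ in this direction is at most $\kappa\|w\|(\varrho+1)\le4\kappa M\|e\|$ in absolute value. Thus $|\langle\nabla\chi,a\rangle|\le12\kappa M^2\|e\|$. Adding this to the bound of Step 2 completes the proof. ∎

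### A.4 Proof of Lemma 4

Let $x_i^*$ be the columns of $X(X^\top X)^{-1}$, a matrix of norm $\lambda_0^{-1/2}$. They satisfy $x_j^\top x_i^*=\mathbb 1_{i=j}$. Put $r_i=f(x_i)-y_i$, $r=(r_i)_{i\le n}$ and $\psi=r/\sqrt{\|r\|^2+2\varepsilon}$. Define a vector field $Y$ that acts only on $C$:
$$Y=\sum_ia_i\,{x_i^*}^\top,\qquad a_i=R(Cx_i)\,\psi_i.$$
Moving $C$ along $Y$ moves $u^i:=Cx_i$ along $a_i$. Lemma 3 gives $\|Y\|_F\le2M\lambda_0^{-1/2}$ and
$$\langle Y,\nabla\ell\rangle=s\sum_i\chi(u^i)\langle r_i,\psi_i\rangle\ge s\sqrt\varepsilon\;\mathbb 1\{\text{controllable},\ \ell>\varepsilon\}.\tag{9}$$

Each $a_i$ depends on $C$ only through $u^1,\dots,u^n$, so $\operatorname{div}Y=\sum_i\operatorname{div}_{u^i}a_i$. Differentiating $R$ contributes at most $24\kappa M^2\sqrt{mL}\sum_i\|\psi_i\|$. Differentiating $\psi$ contributes $s\sum_i\chi(u^i)\operatorname{tr}(\partial\psi_i/\partial r_i)$. Since $\|\psi\|\le1$ and $\|\partial\psi/\partial r\|\le\varepsilon^{-1/2}$,
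$$|\operatorname{div}Y|\le24\kappa M^2\sqrt{mnL}+snd_y/\sqrt\varepsilon.\tag{10}$$

Let $\Pi_X$ project onto the span of the inputs. Then $|\langle Y,C\rangle|\le\|Y\|_F\|C\Pi_X\|_F$. By Jensen's inequality and Lemma 1,
$$\mathbb E_{\rho^t}\|C\Pi_X\|_F^2\le4\log\Big(e^{2F}\,\mathbb E_\gamma e^{\|C\Pi_X\|_F^2/4}\Big)\le8F+2mn.\tag{11}$$

The density of $\rho^t$ is proportional to $\varphi_te^{-U}$. Integration by parts in $C$ gives
$$\beta\,\mathbb E_{\rho^t}\langle Y,\nabla\ell\rangle=\mathbb E_{\rho^t}\big[\operatorname{div}Y-\langle Y,C\rangle+\langle Y,\nabla\log\varphi_t\rangle\big].$$
This is valid because $Y$ is bounded and locally Lipschitz in $C$, and every term is integrable by Lemma 1. Insert (9)–(11), apply Cauchy–Schwarz to the last two terms, and divide by $\beta s\sqrt\varepsilon$. ∎

### A.5 Proof of Theorem 1

By Theorem 4 and Lemma 2,
$$\rho^t(\text{not controllable})\le O(L/m)\,I_t+e^{-2p},\qquad e^{-2p}\le\delta/50.$$
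In Lemma 4, use $\sqrt{I_t}\le\sqrt m+I_t/\sqrt m$ and
$$\sqrt{2mn+8F}\le O(\sqrt{mn+\Lambda})+\sqrt{8\beta\ell_0}.$$
By (3), the terms without $I_t$ sum to at most $\delta/5$, and the coefficient of $I_t$ is at most $1/m$. Since $\mathrm{Law}(\theta_t)\le2\rho^t$,
$$\Pr(\ell(\theta_t)>\varepsilon)\le\delta/2+O(L/m)\,I_t.$$
The two bounds on $I_t$ in Lemma 1 give (a) and (b). ∎

## B Main Theorems with Proofs

### B.1 Proof of Theorem 2

By Lemma 6, $\|\nabla U\|$ and $\|\nabla^2U\|$ are at most $(Q+\|\theta\|)^{O(L)}$. Also $N\le4Q^3$.

Condition the first step of (4) on $\|g^0\|^2\le N/\delta$, an event of probability at least $1-\delta$. Let $\rho_0$ be the resulting law of $\theta^1$. If $c_2$ is large, then $\|\theta^1\|\le Q+1$ and $\ell(\theta^1)\le Q+1$. Moreover, once $Q$ exceeds a constant depending on $c_2$,
$$\frac{d\rho_0}{d\gamma}\le2(2\eta)^{-N/2}e^{(Q+1)^2/2}\le e^{Q^7}.$$
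Choose $c_1$ and $c_3$ so that Theorem 1(b), with $\Lambda=Q^7$ and $\ell_0=Q+1$, applies to $\beta=Q^{c_1}$ and all $t\ge Q^{c_3}$. These choices do not depend on $c_2$.

Start (1) from $\rho_0$, and put $t=(k_*-1)\eta$. Girsanov's theorem, localized as in Chen et al. (2023), bounds the relative entropy of the diffusion with respect to its Euler interpolation on $[0,t]$ by
$$\frac14\int_0^t\mathbb E\,\|\nabla U(\theta_\tau)-\nabla U(\theta_{\eta\lfloor\tau/\eta\rfloor})\|^2\,d\tau.\tag{12}$$
The expectation is under the diffusion.

Lemma 1 gives $\mathbb Ee^{\|\theta_\tau\|^2/4}\le e^{2F}2^{N/2}$, so moments of $\|\theta_\tau\|$ of order $O(L)$ are at most $Q^{O(L)}$. By (1), the fourth moment of an increment over time at most $\eta$ is at most $\eta^2Q^{O(L)}$. The Hessian bound and Cauchy–Schwarz now show that (12) is at most $t\eta\,Q^{O(L)}$, which is below $\delta^2$ for large $c_2$.

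By Pinsker's inequality, the final laws differ by at most $\delta$ in total variation. The conditioning and Theorem 1(b) each contribute another $\delta$. ∎

### B.2 Proof of Theorem 4

Fix $S$ and one example. Then $D_k=\operatorname{diag}\sigma'(z_k)$ is fixed. Since $n\le e^q$, it suffices to prove $\gamma_S(\varrho<1/M)\le e^{-3q}$.

In this proof, divide every weight matrix by $\sqrt m$ and write $W_{L+1}=B$. Let $\Pi_k=\Pi_{W_k}$, and let $G_k$ be the idle part of $W_k$. By Lemma 2,
$$W_k^\top=\Pi_kW_k^\top+G_k^\top,\qquad G_k^\top=(I-\Pi_k)\tilde G_k^\top,$$
where the $\tilde G_k$ are independent with $\mathcal N(0,1/m)$ entries. For $\omega=(\nu_1,\dots,\nu_{L+1})$, write
$$\mathcal A^\top\omega=(\xi_0,-\xi_1,\dots,-\xi_L),\qquad\xi=(\xi_1,\dots,\xi_L,0).$$

For each architecture we construct linear maps $\mathcal T$ and $\mathcal O$ and a subspace $\mathcal Z$ of dimension at most $2p$ with the following property. For every $\omega$ there is $\zeta\in\mathcal Z$ such that
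$$\omega=\mathcal T(\xi+\zeta),\qquad\|\mathcal O(\xi+\zeta)\|\le\|\xi_0\|.\tag{13}$$
We then verify the hypothesis of Lemma 5 with some $K$. That lemma and (13) give
$$\|\omega\|\le15K^3\sqrt b\,\|\mathcal A^\top\omega\|\quad\text{for all }\omega,\qquad b=\lceil(mL+d_y)/q\rceil.\tag{14}$$

We use Gaussian concentration and the following facts (Davidson and Szarek, 2001). An $a\times a'$ standard Gaussian matrix with $a\ge a'$ has expected norm at most $\sqrt a+\sqrt{a'}$. Each of the bounds $\sqrt a\pm(\sqrt{a'}+\tau)$ on its extreme singular values fails with probability at most $e^{-\tau^2/2}$.

**Residual network.** Here
$$\xi_0=\sum_{k=1}^{L+1}W_k^\top\nu_k,\qquad\xi_j=\nu_j-L^{-1/2}D_jV_j^\top\sum_{k>j}W_k^\top\nu_k.$$
Condition on the idle parts $H_j$ of the matrices $V_j$. Except with probability $Le^{-m/2}$, all of them have norm at most $3$. The matrices $A_j=L^{-1/2}D_jH_j^\top$ then have norm at most $3/\sqrt L$. Separating used and idle parts gives
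$$\nu_j=\xi_j+\zeta_j+A_j\sum_{k>j}G_k^\top\nu_k,\qquad\zeta_j=A_j\sum_{k>j}\alpha_k+D_j\alpha_j',$$
for some $\alpha_k\in\operatorname{range}\Pi_k$ and $\alpha_j'\in\operatorname{range}\Pi_{V_j}$. Put $\zeta_{L+1}=\nu_{L+1}$. The vectors $\zeta$ of this form make up a subspace $\mathcal Z$ of dimension at most $2nL+d_y$, which does not depend on the $G_k$.

Let $\Pi_\perp$ project onto the orthogonal complement of the ranges of all $\Pi_k$. Its rank is at least $m-n(L+1)$. For arbitrary $\zeta$, define $\mathcal T\zeta=\nu$ and $\mathcal O\zeta$ by
$$\nu_{L+1}=\zeta_{L+1},\qquad\nu_j=\zeta_j+A_j\sum_{k>j}G_k^\top\nu_k,\qquad\mathcal O\zeta=\Pi_\perp\sum_kG_k^\top\nu_k.$$
Then (13) holds, with $\mathcal O(\xi+\zeta)=\Pi_\perp\xi_0$.

Now fix $\zeta$. The vector $\nu_k$ depends only on $\tilde G_{k+1},\dots,\tilde G_{L+1}$. Hence $\tilde G_k^\top\nu_k=\|\nu_k\|g_k$, with independent $g_k\sim\mathcal N(0,I/m)$. (If $\nu_k=0$, define $g_k$ using a fixed unit vector.)

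The matrix with columns $(I-\Pi_k)g_k$ has expected norm at most $1+\sqrt{(L+1)/m}$, by Jensen's inequality. The matrix with columns $\Pi_\perp g_k$ is Gaussian on the range of $\Pi_\perp$. By (2), except with probability $2e^{-m/32}$, the first has norm at most $2$ and the second has smallest singular value at least $1/2$.

On this event, put $N_j=\sum_{k\ge j}\|\nu_k\|^2$. Then
$$\tfrac12\|\mathcal T\zeta\|\le\|\mathcal O\zeta\|\le2\|\mathcal T\zeta\|,\qquad\|\nu_j-\zeta_j\|\le6\sqrt{N_{j+1}/L}.$$
The second bound gives $\|\zeta\|\le7\|\mathcal T\zeta\|$. It also gives $N_j\le(1+72/L)N_{j+1}+2\|\zeta_j\|^2$, and so $\|\mathcal T\zeta\|^2\le2e^{72}\|\zeta\|^2$. The hypothesis of Lemma 5 therefore holds with an absolute constant $K$ and $\epsilon_0=2e^{-m/32}$.

Take $q=\lfloor c_4m\rfloor$, with $c_4$ so small that $(9K^2)^qe^{4q}\le e^{m/32}$. Then $b=O(L)$. For large $c$, (2) gives $q\ge2p$ and $2(b+1)+L\le e^q$. The total failure probability is
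$$2(b+1)(9K^2)^qe^{-m/32}+Le^{-m/2}\le e^{-3q},$$
and (14) gives $\varrho\ge1/(c\sqrt L)$.

**Fully-connected network.** Here $\xi_0=\nu_1$ and $\xi_j=\nu_j-D_jW_{j+1}^\top\nu_{j+1}$. Define $\mathcal T\zeta=\nu$ and $\mathcal O\zeta$ by
$$\nu_{L+1}=\zeta_{L+1},\qquad\nu_j=\zeta_j+D_jG_{j+1}^\top\nu_{j+1},\qquad\mathcal O\zeta=\nu_1.$$
Then (13) holds with $\mathcal Z=\{\zeta:\ D_j^{-1}\zeta_j\in\operatorname{range}\Pi_{j+1}\text{ for }j\le L\}$, which has dimension at most $nL+d_y$. Take $q=\lceil2p+m/(40L)\rceil$. Then $b\le81L^2$, and (2) gives $18q\le m$.

Fix $\zeta$. As above, $\|G_{j+1}^\top\nu_{j+1}\|=h_j\|\nu_{j+1}\|$, where the $h_j$ are independent and $mh_j^2\sim\chi^2_{m_j}$ with $m-n\le m_j\le m$. The moments
$$\mathbb Eh_j^{8q}=\prod_{l=0}^{4q-1}\frac{m_j+2l}m,\qquad\mathbb Eh_j^{-8q}=\prod_{l=1}^{4q}\frac m{m_j-2l}$$
are both at most $e^{72q^2/m}$. Put
$$\tau=\log\big((L+1)\Gamma^2\big)+3+18Lq/m.$$
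By Markov's inequality, all products of consecutive $h_j$ lie in $[e^{-\tau},e^\tau]$, except with probability $\epsilon_0=2L^2\exp(72Lq^2/m-8q\tau)$.

On this event, the recursion $\|\nu_j\|\le\|\zeta_j\|+\Gamma^{1/L}h_j\|\nu_{j+1}\|$ gives
$$\|\mathcal O\zeta\|\le\|\mathcal T\zeta\|\le(L+1)\Gamma e^\tau\|\zeta\|.$$
If $\zeta\in\mathcal Z$, the two terms of $D_j^{-1}\nu_j=D_j^{-1}\zeta_j+G_{j+1}^\top\nu_{j+1}$ are orthogonal. Hence
$$\|\nu_j\|\ge\Gamma^{-1/L}\max\big(\Gamma^{-1/L}\|\zeta_j\|,\ h_j\|\nu_{j+1}\|\big),$$
and $\|\mathcal O\zeta\|\ge\Gamma^{-2}e^{-\tau}\max_j\|\zeta_j\|$.

Lemma 5 thus applies with $K=(L+1)\Gamma^2e^\tau\le e^{2\tau}$. Since $164L^4\le e^{3q}$, its failure probability is at most
$$164L^4\exp\big(q(3+72Lq/m-4\tau)\big)\le e^{-3q}.$$
Finally, $Lq/m\le1+3Lp/m$, so $15K^3\sqrt b\le(2L\Gamma)^ce^{cLp/m}$. By (14), $\varrho\ge1/M$. ∎

### B.3 Proof of Proposition 3

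Let $g$ be a standard Gaussian vector and $v=\mathrm{ReLU}(X^\top g)$. The Hermite expansion of ReLU gives
$$\mathbb Evv^\top=\sum_ka_k(X^\top X)^{\circ k},$$
where $\circ k$ is the entrywise power, all $a_k\ge0$, and $a_k=\Omega(k^{-5/2})$ for even $k\ge2$. Every term is positive semidefinite. For $k\ge\log(3n)/\Delta$, Gershgorin's theorem gives $(X^\top X)^{\circ k}\succeq I/2$. Summing over these $k$ yields $\mathbb Evv^\top\succeq c_5\lambda I$.

Replace $v$ by zero unless $\max_i(g^\top x_i)^2\le c_6\log(3n/\lambda)$. By Cauchy–Schwarz and the Gaussian tail bound, for large $c_6$ this changes the expectation by at most $c_5\lambda/2$ in norm. The truncated matrices have norm at most $c_6n\log(3n/\lambda)$.

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\alpha$, whose mean is at least $\alpha'I$, is at least $\alpha'I/2$ except with probability $ne^{-\alpha'/(8\alpha)}$. Apply it to the $d$ rows of $\Psi$. Removing the truncation can only increase the sum. ∎

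## C Auxiliary Lemmas

**Lemma 5.** *Let $\mathcal T$ and $\mathcal O$ be random linear maps on $\mathbb R^{N'}$. Let $\mathcal Z$ be a fixed subspace of dimension at most $q$, let $K\ge1$, and put $b=\lceil N'/q\rceil$. Suppose that for each fixed unit vector $\zeta$, except with probability $\epsilon_0$,*
$$\|\mathcal T\zeta\|\le K,\qquad\|\mathcal O\zeta\|\le K,\qquad\text{and, if }\zeta\in\mathcal Z,\quad\|\mathcal O\zeta\|\ge1/K.$$
*Then, except with probability $(b+1)(9K^2)^q\epsilon_0$, all $\xi\in\mathbb R^{N'}$ and $\zeta\in\mathcal Z$ satisfy*
$$\|\mathcal T(\xi+\zeta)\|\le10K^3\sqrt b\,\big(\|\xi\|+\|\mathcal O(\xi+\zeta)\|\big).$$

*Proof.* Split $\mathbb R^{N'}$ into $b$ coordinate subspaces of dimension at most $q$. The unit sphere of each of them, and that of $\mathcal Z$, has a $1/(4K^2)$-net of size at most $(9K^2)^q$. Take a union bound over these nets.

Both maps then have norm at most $2K$ on each of the $b+1$ subspaces, and hence at most $2K\sqrt b$ on $\mathbb R^{N'}$. On $\mathcal Z$,
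$$\|\mathcal O\zeta\|\ge\Big(\frac1K-\frac{2K}{4K^2}\Big)\|\zeta\|=\frac{\|\zeta\|}{2K}.$$
Therefore
$$\|\mathcal T(\xi+\zeta)\|\le2K\sqrt b\,\|\xi\|+4K^2\|\mathcal O\zeta\|\le2K\sqrt b\,\|\xi\|+4K^2\big(\|\mathcal O(\xi+\zeta)\|+2K\sqrt b\,\|\xi\|\big).\qquad∎$$

**Lemma 6.** *With $Q$ as in Theorem 2, the quantities $\ell$, $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ are at most $(Q+\|\theta\|)^{O(L)}$.*

*Proof.* Put $\bar Q=Q+\|\theta\|$. Let $(\alpha_0,\alpha_1,\alpha_2)$ bound the norms of an intermediate vector and of its first two derivatives in $\theta$.

- Multiplication by a weight matrix gives the bounds $(\bar Q\alpha_0,\ \bar Q\alpha_1+\alpha_0,\ \bar Q\alpha_2+2\alpha_1)$.
- Applying $\sigma$ gives $(Q\alpha_0+Q^2,\ Q\alpha_1,\ Q\alpha_2+Q^2\alpha_1^2)$.
- Adding two vectors adds their bounds.

After $k$ operations, induction gives $\alpha_0,\alpha_1\le\bar Q^{O(k)}$, and then $\alpha_2\le\bar Q^{O(k)}$. The network uses $O(L)$ operations, and $\ell$ is quadratic in its outputs. ∎
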